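\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\Db}{D_{\psi^*}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\axgd}{\textsc{axgd}}
\newcommand{\agd}{\textsc{agd}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Acceleration Without Slowing Down:\\ Noisy Accelerated Extra-Gradient Descent\\ on Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated methods are usually made to converge under stochastic gradient noise by shrinking their steps, either on a schedule or adaptively. We prove that Accelerated Extra-Gradient Descent (\axgd) needs no such correction when the feasible set is strongly convex, for example a Euclidean ball or an $\ell_p$ ball with $1<p\le 2$.

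Run \axgd{} with a Lipschitz, strongly convex prox function and half of its noiseless step lengths. Suppose that the objective is convex and $L$-smooth, and that the noise is conditionally unbiased with sub-Gaussian norm of scale $\varsigma$. On a strongly convex set of diameter $D$, the last iterate then has error $O(LD^2/k^2+\varsigma D\log^2 k/\sqrt{k})$ with high probability. On Euclidean balls the bound is dimension-free and optimal, at every noise level, up to the logarithms in its second term. The same steps give the rate $\widetilde O(1/\sqrt k)$ for non-smooth Lipschitz objectives. The proof shows that convexity prevents the dual iterate from lingering near the origin, where noise does the most harm.
\end{abstract}

\section{Introduction}

An accelerated method minimizes an $L$-smooth convex function over a set of diameter $D$ with error $O(LD^2/k^2)$ after $k$ exact gradient queries~\cite{Nes83}. It does so by giving the $k$-th gradient a weight $a_k$ of order $k/L$. If each gradient carries unbiased noise of size $\varsigma$, the best possible error becomes
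\begin{equation}\label{eq:opt}
\Theta\Big(\frac{LD^2}{k^2}+\frac{\varsigma D}{\sqrt k}\Big)
\end{equation}
in the high-dimensional Euclidean setting~\cite{NY83,Lan12}. The standard ways of attaining it give up the weights $k/L$, and eventually use steps that are smaller by a factor of order $k^{3/2}$. If the noiseless weights are kept, the usual analyses give a noise term that grows like $k\varsigma^2/L$, or stays at $\varsigma D$ on a bounded set~\cite{CDO18}.

When Diakonikolas and Orecchia introduced \axgd~\cite{DO18}, they tested it with noisy gradients and unchanged steps. It was sensitive to noise on an unconstrained problem. On a constrained one it tolerated noise better than both Nesterov's method (\agd) and gradient descent. They asked for an explanation, and more generally for a study of the trade-off between acceleration and noise tolerance.

\paragraph*{Our Main Contributions}
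We show that on strongly convex sets \axgd{} faces no such trade-off, up to logarithms. Suppose that the prox function is Lipschitz and strongly convex, that the steps are half of those in~\cite{DO18}, and that the noise is a martingale difference sequence with sub-Gaussian norm. Theorem~\ref{thm:smooth} gives, with probability $1-\delta$,
\[
f(x_k)-f(x^*)=O\Big(\frac{LD^2}{k^2}+\frac{\varsigma D\sqrt{\log(2k/\delta)}\,\log^{3/2}(k+1)}{\sqrt k}\Big).
\]
The hidden constant depends only on the geometry, and it is absolute for Euclidean balls.

The algorithm is not told the noise level or the horizon, and it does not estimate them. It uses no restarts and no batches. The law of the noise may depend on the whole past. The minimizer may lie anywhere in the set, and the gradient may vanish there. In particular, the theorem applies to an unconstrained problem once it is restricted to a ball that contains a minimizer.

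By contrast, with fixed steps, \agd{} fails to converge on an interval and \axgd{} fails to converge on the whole line (Section~\ref{sec:examples}).

\paragraph*{Other Technical Contributions}
In~\cite{DO18}, non-smooth objectives are handled by changing the weights from order $k$ to order $1/\sqrt k$. On strongly convex sets this change is also unnecessary. Weights of order $k$ give the rate $\widetilde O(1/\sqrt k)$ for every Lipschitz convex objective (Theorem~\ref{thm:lip}).

Both theorems rest on one pathwise estimate (Lemma~\ref{lem:key}). Curvature of the set makes the mirror map insensitive to noise when the dual iterate $z_k$ is large. However, $z_k$ oscillates, and it can return to the origin many times. The lemma bounds the total damage done during these returns, using a virial inequality at every scale of $\|z_k\|_*$.

\subsection{Related Work}

Lan~\cite{Lan12} attained \eqref{eq:opt} with steps tuned to the noise level. Adaptive methods~\cite{Cut19,KLBC19,JRGS20} attain or nearly attain it without that knowledge, by shrinking their steps in response to the observed gradients. These results hold on general bounded convex sets and have fewer logarithms than ours. We do not improve on their oracle complexity. Our result is that, on strongly convex sets, the noiseless algorithm already achieves it up to logarithms.

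The closest work on unchanged steps is that of Cohen, Diakonikolas and Orecchia~\cite{CDO18}, who study a one-gradient relative of \axgd. They prove the two non-vanishing noise bounds quoted above (their Proposition~3.5 and Lemma~3.7), and they restore convergence by restarting with smaller steps. Deterministic errors are treated in~\cite{dA08,DGN14}. For quadratic losses, Flammarion and Bach~\cite{FB17} analyze non-accelerated dual averaging with a constant step.

It is well known that linear optimization over a strongly convex set is stable when the cost vector is large. This fact, which we use in Proposition~\ref{prop:breg}, underlies fast rates for Frank--Wolfe methods and Follow-the-Leader~\cite{GH15,HLGS17,ALLW18}. Those rates assume that the gradients or their averages stay away from zero, or that the objective has a growth property. We make neither assumption. Once the weights dominate the prox function, \axgd{} resembles fictitious play in the Fenchel game of~\cite{WA18}. Fictitious play on polytopes can be very slow~\cite{DP14,ALW26}.

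Our analysis uses the Hamiltonian view of momentum methods~\cite{DJ21}. On a ball the kinetic energy grows linearly, as in relativistic optimization~\cite{FSRV20}. The virial identity is classical in mechanics, and averaging along Hamiltonian trajectories is used to obtain acceleration in~\cite{WSF26}. The level-set step in Lemma~\ref{lem:key} follows the pattern of self-improvement arguments for reverse H\"older inequalities~\cite{Geh73}.

\subsection{Preliminaries}\label{sec:prelim}

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. We assume that $\frac12\|\cdot\|_*^2$ is $\kappa$-smooth with respect to $\|\cdot\|_*$. Let $X$ be compact and convex, with diameter $D>0$. The objective $f$ is convex on $X$, with minimizer $x^*$. If $f$ is not differentiable, $\nabla f$ denotes a measurable choice of subgradient.

\begin{definition}\label{def:set}
The set $X$ is \emph{$\varrho$-strongly convex} if, whenever $v$ maximizes $\innp{\zeta,\cdot}$ over $X$,
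\[
\innp{\zeta,v-u}\ge \frac{\|\zeta\|_*}{2\varrho}\|v-u\|^2\qquad\text{for all }u\in X .
\]
\end{definition}

\begin{definition}
A \emph{prox function} with parameters $\sigma>0$ and $B\ge1$ is a differentiable, $\sigma$-strongly convex function $\psi$ on $X$ with $\|\nabla\psi\|_*\le B\sigma D$ on $X$. We normalize it so that $\psi(x_0)=0$ and $\nabla\psi(x_0)=0$ at the starting point $x_0\in X$.
\end{definition}

We write $\psi^*(z)=\max_{x\in X}\{\innp{z,x}-\psi(x)\}$. The maximizer is $\nabla\psi^*(z)$, and
\[
\Db(z,z')=\psi^*(z)-\psi^*(z')-\innp{z-z',\nabla\psi^*(z')}.
\]

\begin{definition}
An oracle has \emph{noise level} $\varsigma>0$ if it answers a query $x$ with $\nabla f(x)+\xi$, where, conditionally on everything before the call, $\mathbb E\,\xi=0$ and $\mathbb E\exp(\|\xi\|_*^2/\varsigma^2)\le \exp(1)$.
\end{definition}

Throughout Section~\ref{sec:main}, $X$, $\psi$ and the oracle satisfy these three definitions. The letter $C$ denotes constants that depend only on $\varrho/D$, $B$ and $\kappa$, and that may change from line to line. Two examples are:
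\begin{itemize}
\item A Euclidean ball with $\psi=\frac\sigma2\|x-x_0\|_2^2$. Here $\varrho/D=\frac12$ and $B=\kappa=1$.
\item An $\ell_p$ ball centered at $x_0=0$, with $1<p\le2$ and $\psi=\frac{\sigma}{2(p-1)}\|x\|_p^2$. Here all three parameters are at most $1/(p-1)$.
\end{itemize}

\begin{fact}[\cite{JN08}]\label{fact:conc}
Let $\xi_1,\dots,\xi_m$ be martingale differences with $\mathbb E[\exp(\|\xi_i\|_*^2/\varsigma^2)\mid\text{past}]\le\exp(1)$. For every $\theta\ge0$,
\[
\Pr\Big[\big\|\textstyle\sum_i\xi_i\big\|_*\ge(\sqrt{2\kappa}+\sqrt2\,\theta)\,\varsigma\sqrt m\Big]\le \exp(-\theta^2/3).
\]
The same holds for real-valued sequences, with $\kappa=1$.
\end{fact}

Replacing $\|\cdot\|$ by $\|\cdot\|/D$, \emph{we assume $D=1$ in all lemmas and proofs}. Then $0\le\psi\le B\sigma$ on $X$. Intervals of time are intervals of integers, and $|J|$ is the number of elements of $J$. The properties of $\Db$ that we need are collected in Appendix~\ref{app:breg}.

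\section{Accelerated Extra-Gradient Descent with Noisy Gradients}\label{sec:main}

Fix $c>0$ and set
\[
a_s=c(s+1),\qquad A_s=\sum_{i=1}^s a_i=\frac{cs(s+3)}2,\qquad \tau_s=\frac{a_s}{A_s}.
\]
The sequence $\tau_s$ is decreasing, $\tau_1=1$, and $\tau_s\le 2/(s+1)$. Starting from $x_0$ and $z_0=0$, and writing $v_s=\nabla\psi^*(z_s)$ and $\hat v_s=\nabla\psi^*(\hat z_s)$, \axgd{} performs the steps
\begin{equation}\label{eq:axgd}
\boxed{\;
\begin{aligned}
\hat x_s&=(1-\tau_s)x_{s-1}+\tau_s v_{s-1}, &\qquad \hat z_s&=z_{s-1}-a_s\big(\nabla f(\hat x_s)+\hat\xi_s\big),\\
x_s&=(1-\tau_s)x_{s-1}+\tau_s\hat v_s, & z_s&=z_{s-1}-a_s\big(\nabla f(x_s)+\xi_s\big).
\end{aligned}\;}
\end{equation}
Here $\hat\xi_s$ and $\xi_s$ are the errors of the two oracle calls. We treat two settings together.
\begin{itemize}
\item \emph{Smooth:} $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ on $X$, and $c\le\sigma/(4L)$. In this case we put $M=0$.
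\item \emph{Lipschitz:} $\|\nabla f\|_*\le M$ on $X$, and $c$ is arbitrary.
\end{itemize}
For comparison, the noiseless analysis in~\cite{DO18} takes $c=\sigma/(2L)$.

\subsection{Approximate Optimality Gap}

We measure progress by the scaled gap
\[
\Psi_s=A_s\big(f(x_s)-f(x^*)\big)+\psi(x^*)+\psi^*(z_s)-\innp{z_s,x^*}.
\]
By the definition of $\psi^*$, we have $\Psi_s\ge A_s(f(x_s)-f(x^*))$ and $\Psi_0=\psi(x^*)$.

We will bound the growth of $\Psi_s$ by quantities that do not involve $x^*$. For $s\ge 1$, define the \emph{kinetic energy}
\[
K_s=\psi^*(z_s)-\innp{z_s,x_s}+\frac1{A_s}\sum_{i=1}^sa_i\psi(\hat v_i),
\]
and put $K_0=0$. Since $A_sx_s=\sum_{i\le s}a_i\hat v_i$, convexity of $\psi$ gives $K_s\ge0$. Also $K_s\le\|z_s\|_*+B\sigma$. The \emph{energy error} of step $s$ is
\begin{equation}\label{eq:e}
e_s=A_{s-1}\big(f(x_s)-f(x_{s-1})\big)+K_s-(1-\tau_s)K_{s-1}+a_s\innp{\xi_s,\hat v_s-x_s}.
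\end{equation}

\begin{lemma}\label{lem:gap}
Let $\Delta_s=\Db(z_{s-1},\hat z_s)$. For all $s\ge1$,
\[
\Psi_s-\Psi_{s-1}+a_s\innp{\xi_s,\hat v_s-x^*}\;\le\; e_s-\tau_s\Delta_s\;\le\;\Db(z_s,\hat z_s)-\Delta_s .
\]
\end{lemma}

\begin{proof}
We have $(1-\tau_s)x_{s-1}=x_s-\tau_s\hat v_s$ and $\Delta_s=\psi^*(z_{s-1})-\innp{z_{s-1},\hat v_s}+\psi(\hat v_s)$. Therefore
\[
K_s-(1-\tau_s)K_{s-1}=\psi^*(z_s)-\psi^*(z_{s-1})+\innp{z_{s-1}-z_s,x_s}+\tau_s\Delta_s,
\]
and so
\[
e_s-\tau_s\Delta_s=A_{s-1}\big(f(x_s)-f(x_{s-1})\big)+\psi^*(z_s)-\psi^*(z_{s-1})+a_s\innp{\nabla f(x_s),x_s}+a_s\innp{\xi_s,\hat v_s}.
\]
The first inequality now follows from $f(x_s)-f(x^*)\le\innp{\nabla f(x_s),x_s-x^*}$. For the second, convexity gives
\[
A_{s-1}\big(f(x_s)-f(x_{s-1})\big)\le A_{s-1}\innp{\nabla f(x_s),x_s-x_{s-1}}=a_s\innp{\nabla f(x_s),\hat v_s-x_s}.
\]
Hence $e_s-\tau_s\Delta_s\le\psi^*(z_s)-\psi^*(z_{s-1})-\innp{z_s-z_{s-1},\hat v_s}=\Db(z_s,\hat z_s)-\Delta_s$.
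\end{proof}

\subsection{The Dynamics in Continuous Time}

This subsection is motivation only, and the proofs do not use it. Take the Euclidean unit ball, freeze the weights, and neglect $\psi$. Near the center of the ball, the rescaled dynamics is
\[
\dot x=z/\|z\|,\qquad \dot z=-\nabla F(x),
\]
with $F$ convex. It conserves the energy $F(x)+\|z\|$. An unbiased kick of size $b$ raises the expected energy by at most about $b^2/(b+\|z\|)$. We therefore need to know how often $\|z\|$ is small.

Start from $z=0$, and let $w$ be the first time at which $\|z\|=\lambda$. The quantity $\innp{z,x(w)-x}$ vanishes at both ends of this stretch. By convexity and conservation of energy,
\[
\frac{d}{dt}\innp{z,x(w)-x}\ge F(x)-F(x(w))-\|z\|=\lambda-2\|z\| .
\]
So the average of $\|z\|$ over the stretch is at least $\lambda/2$.

Let $\Phi(\lambda)$ be the integral of $\lambda-\|z\|$ over the union of all such stretches. Then $\lambda\Phi'(\lambda)\ge2\Phi(\lambda)$, so $\Phi$ grows at least quadratically. This suggests that, at energy $H$, only a fraction $O(\lambda/H)$ of the time has $\|z\|\le\lambda$. Summing the effect of $T$ kicks over dyadic values of $\lambda$ gives $H\lesssim(b^2T/H)\log T$, that is, $H=\widetilde O(b\sqrt T)$. This is the growth that corresponds to \eqref{eq:opt}.

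In the actual algorithm the energy is not conserved, and $z$ can jump across the origin in one step. Moreover, the factor $2$ must be kept almost exactly, since any smaller constant loses a power of $T$ in this argument.

\subsection{Discretization}

Fix a horizon $k$ and $\delta\in(0,1)$. For a sufficiently large constant $C$, put
\begin{equation}\label{eq:chi}
\chi=Ca_k\big(M+\varsigma\sqrt{\log(2k/\delta)}\big),\qquad \gamma=\chi+B\sigma,\qquad \bar r_s=\gamma+\|z_{s-1}\|_*+\|z_s\|_* .
\end{equation}
Let $y_s=z_{s-1}-a_s\nabla f(\hat x_s)$ and $y_s^+=y_s-a_{s+1}\nabla f(\hat x_s)$. We call a step $s\ge3$ a \emph{fast crossing} if
\[
\|z_{s-1}\|_*\ge C_1(\|y_s\|_*+\gamma),
\]
where $C_1\ge12$ is a constant fixed in Appendix~\ref{app:fast}. For a fast crossing let
\[
m_s=a_s\innp{\hat\xi_s-\xi_s,\nabla\psi^*(y_s^+)-v_{s-1}},
\]
and otherwise let $m_s=0$. Both $y_s^+$ and the event that $s$ is a fast crossing are determined before the oracle calls of step $s$.

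By Fact~\ref{fact:conc} and a union bound, the following event $\mathcal G$ has probability at least $1-\delta$. For all $0\le t<t'\le k$, the sum over $s\in(t,t']$ of each of
\[
a_s\xi_s,\qquad a_s\hat\xi_s,\qquad a_s\innp{\xi_s,\hat v_s-x_s},\qquad a_s\innp{\xi_s,\hat v_s-x^*},\qquad m_s
\]
has dual norm, or absolute value, at most $\frac\chi4\sqrt{t'-t}$. We also take $C\ge4$ in \eqref{eq:chi}, so that $a_kM\le\chi/4$. \emph{The rest of the analysis is deterministic and takes place on $\mathcal G$.}

Let $q_s=\|\hat v_s-v_{s-1}\|$, so that $\|x_s-\hat x_s\|=\tau_sq_s$. In the smooth setting $a_s\tau_sL\le\sigma/2$. Hence, in both settings,
\begin{equation}\label{eq:zz}
\|z_s-\hat z_s\|_*\le\tfrac\sigma2q_s+\chi\le\gamma,\qquad \|\hat z_s-y_s\|_*\le\chi .
\end{equation}

\begin{lemma}\label{lem:step}
For $1\le s\le k$,
\[
\Db(z_s,\hat z_s)-\tfrac12\Delta_s\le\min\Big\{\chi,\;\frac{C\chi^2}{\gamma+\|\hat z_s\|_*}\Big\}.
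\]
Consequently $e_s\le\chi$ for $3\le s\le k$, and $e_s\le C\chi^2/\bar r_s$ if in addition $s$ is not a fast crossing.
\end{lemma}

\begin{proof}
Let $p=\|v_s-\hat v_s\|\le1$, and let $\mu=\mu(\hat z_s)\ge\sigma$ be as in Proposition~\ref{prop:breg}. By that proposition and \eqref{eq:zz}, the left side is at most
\[
\big(\tfrac\sigma2q_s+\chi\big)p-\tfrac\mu2p^2-\tfrac\sigma4q_s^2\le\chi p-\tfrac\mu4p^2\le\min\{\chi,\chi^2/\mu\}.
\]
Since $\mu\ge(\sigma+\|\hat z_s\|_*)/C$, the first claim follows. For $s\ge3$ we have $\tau_s\le\frac12$, so by Lemma~\ref{lem:gap} the same bound holds for $e_s$. If $s$ is not a fast crossing, then \eqref{eq:zz} gives $\bar r_s\le C(\gamma+\|\hat z_s\|_*)$.
\end{proof}

A fast crossing can have a larger error. However, the next step cancels the excess, up to the martingale increment $m_s$ and a small remainder. This yields the following lemma, proved in Appendix~\ref{app:fast}.

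\begin{lemma}\label{lem:split}
For $3\le s\le k$ we can write $e_s=\tilde e_s+\nu_s$, where $\tilde e_s\le C\chi^2/\bar r_s$ and
\[
\Big|\sum_{s\in J}\nu_s\Big|\le C\chi\sqrt{|J|}\qquad\text{for every interval }J\subseteq[3,k].
\]
\end{lemma}

Errors that are later dissipated do no harm, so we count only those that set a new record. For $2\le s\le k$ put $Q_s=\sum_{i=3}^s\tilde e_i$ and $\bar Q_s=\max_{2\le i\le s}Q_i$. For $s\ge3$ define the \emph{heat} $h_s$ and the \emph{depth} $d_s$ by
\[
h_s=\bar Q_s-\bar Q_{s-1}\ge0,\qquad d_s=K_s+\bar Q_s-Q_s\ge K_s .
\]
We write $h(J)=\sum_{s\in J}h_s$, and say that the set $J$ \emph{carries} heat $h(J)$.

\begin{lemma}\label{lem:window}
There is $b=C\chi$ for which the following holds. Let $0<\epsilon\le1$, and let $W\subseteq[3,k]$ be an interval with first element $s_0$ and $|W|\le1+\epsilon s_0/20$. For $s\in W$ put
\[
F_s=A_{s_0}f(x_s),\qquad \alpha_s=a_s/a_{s_0}\in[1,2],\qquad r_s=\max\{2\bar r_s,b\}.
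\]
Then, for indices in $W$:
\begin{itemize}
\item[(P1)] $h_s\le b^2/r_s$, and $d_s\le r_s$ whenever $h_s>0$.
\item[(P2)] For $s\le w$,
\[
\big|(F_w+d_w)-(F_s+d_s)-h((s,w])\big|\le b\sqrt{w-s}+\epsilon\Big(\max_{[s,w]}d+h((s,w])\Big).
\]
\item[(P3)] For $t\le t'$ and every $w$,
\[
\sum_{s=t}^{t'}\alpha_s(F_s-F_w)\le\sum_{s=t}^{t'-1}d_s+\big(r_t+b\sqrt{t'-t}\big)\big(|w-t|+t'-t\big)+r_{t'}|w-t'| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(P1). We have $h_s\le\max\{\tilde e_s,0\}\le C\chi^2/\bar r_s\le C\chi$, which gives the first claim for $b/\chi$ large enough. If $h_s>0$, then $Q_s=\bar Q_s$, and so $d_s=K_s\le\bar r_s$.

(P2). By \eqref{eq:e},
\[
A_{i-1}\big(f(x_i)-f(x_{i-1})\big)+d_i-d_{i-1}=h_i-\tau_iK_{i-1}+\nu_i-a_i\innp{\xi_i,\hat v_i-x_i}.
\]
Multiply by $\pi_i=A_{s_0}/A_{i-1}$ and sum over $i\in(s,w]$. Let $\theta=\sum_{i\in W,\,i>s_0}\tau_i\le\epsilon/10$. The weights $\pi_i=\prod_{s_0<j<i}(1-\tau_j)$ decrease and lie in $[1-\theta,1]$. We estimate the resulting sums one at a time.
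\begin{itemize}
\item Summing by parts, $\sum\pi_i(d_i-d_{i-1})$ is within $\theta\max_{[s,w]}d$ of $d_w-d_s$.
\item The sum $\sum\pi_ih_i$ is within $\theta\,h((s,w])$ of $h((s,w])$.
\item We have $0\le\sum\pi_i\tau_iK_{i-1}\le\theta\max_{[s,w]}d$.
\item Summing by parts, the last two terms contribute at most $C\chi\sqrt{w-s}$ in absolute value.
\end{itemize}

(P3). Let $V_s=\innp{z_s,x_w-x_s}$. By \eqref{eq:axgd},
\[
V_s-V_{s-1}=a_s\innp{\nabla f(x_s)+\xi_s,x_s-x_w}-\tau_s\innp{z_{s-1},\hat v_s-x_{s-1}} .
\]
The last inner product is at most $K_{s-1}+B\sigma\le d_{s-1}+\bar r_t$. By convexity of $f$,
\[
\sum_{s=t+1}^{t'}a_s\big(f(x_s)-f(x_w)\big)\le\tau_{s_0}\sum_{s=t}^{t'-1}(d_s+\bar r_t)+V_{t'}-V_t-\sum_{s=t+1}^{t'}a_s\innp{\xi_s,x_s-x_w}.
\]
On $W$ we have $\|x_i-x_j\|\le\tau_{s_0}|i-j|$, so $|V_s|\le\tau_{s_0}\bar r_s|w-s|$. Summing by parts, the last sum has absolute value at most $\tau_{s_0}\chi\sqrt{t'-t}\,(|w-t'|+t'-t)$.

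It remains to include the term $s=t$. Since $a_t\|\nabla f(x_t)\|_*\le\|z_t-z_{t-1}\|_*+\chi\le\bar r_t$, convexity gives $a_t(f(x_t)-f(x_w))\le\tau_{s_0}\bar r_t|w-t|$. Add this inequality and divide by $\tau_{s_0}=a_{s_0}/A_{s_0}$.
\end{proof}

\subsection{Convergence of AXGD}

Property (P1) alone allows the heat to grow linearly in time. Together, the three properties force nearly square-root growth. The next lemma concerns arbitrary real sequences.

\begin{lemma}\label{lem:key}
Let $\ell\ge6$, $\epsilon=1/\ell$ and $b>0$, and let $W$ be an interval with $|W|\le2^\ell$. Suppose that sequences $F_s\in\mathbb R$, $d_s\ge0$, $h_s\ge0$, $r_s\ge b$ and $\alpha_s\in[1,2]$ satisfy (P1)--(P3) on $W$. Then
\[
h(W)\le C_0\,\ell\,b\sqrt{|W|}
\]
for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Let $R$ be the largest value of $h(J)/(b\sqrt{|J|})$ over nonempty intervals $J\subseteq W$. We show that $R\le C_0\ell$. The hypotheses pass to subintervals, so we may assume that $W$ attains the maximum. We may also assume that $R\ge10^6\ell$. Put
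\[
T=|W|,\qquad\omega=b\sqrt T,\qquad H=h(W)=R\omega,\qquad\Lambda=H/100 .
\]
Note that $Rb^2T=\omega H$. By (P1), $h_s\le b$ for all $s$, and so $H\le bT$.

\medskip\noindent\emph{Step 1: $F$ falls slowly away from an interval that carries heat.}
Let $J$ be an interval with $h(J)\ge b/6$ on which $d\le\lambda$. We claim that, for every $w\in W$,
\begin{equation}\label{eq:flat}
\min_JF-F_w\le\lambda+\frac{36Rb^2}{h(J)}\,\mathrm{diam}(J\cup\{w\}).
\end{equation}
Put $\eta=h(J)/R$. It suffices to find $t\le t'$ in $J$ and $r\ge\max\{r_t,r_{t'}\}$ such that $m=t'-t+1$ satisfies
\begin{equation}\label{eq:pair}
\frac{r+b\sqrt m}{m}\le\frac{12b^2}{\eta}.
\end{equation}
Indeed, if the left side of \eqref{eq:flat} is positive, then (P3) gives
\[
m\big(\min_JF-F_w\big)\le m\lambda+3(r+b\sqrt m)\,\mathrm{diam}(J\cup\{w\}).
\]

Suppose first that the times in $J$ with $r_s\le\eta$ carry at least $h(J)/3$. Let $t$ and $t'$ be the first and last of them, and take $r=\eta$. The definition of $R$ gives $b\sqrt m\ge\eta/3$, and \eqref{eq:pair} follows.

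Suppose now that they carry less. By (P1), the times with $r_s>18bT$ carry at most $b/18\le h(J)/3$. So the times in $J$ with $\max\{\eta,b\}\le r_s\le18bT$ carry at least $h(J)/3$. Split them into at most $2\ell$ classes of the form $r/2\le r_s\le r$, with $r\ge\eta$. Some class carries at least $h(J)/(6\ell)\ge\eta$. Let $t$ and $t'$ be its first and last times. By (P1), $m\ge r\eta/(2b^2)$. Thus $r/m\le2b^2/\eta$ and $b/\sqrt m\le\sqrt2\,b^2/\eta$, which again gives \eqref{eq:pair}.

\medskip\noindent\emph{Step 2: at least half of the heat is followed by a deep excursion.}
Let $s_0=\min W$. Call a time $t$ \emph{late} if $h((s_0,t])\ge H/4$. We claim that
\begin{equation}\label{eq:shallow}
h(J)\le600\,\omega\quad\text{for every interval $J$ of late times on which }d\le\Lambda .
\end{equation}
We may assume $h(J)\ge b/6$. Let $s$ minimize $F$ on $J$, and let $s'$ maximize $d$ on $[s_0,s]$. By (P2),
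\[
F_s-F_{s_0}\ge(1-\epsilon)\tfrac H4-\epsilon d_{s'}-\Lambda-\omega,\qquad
F_s-F_{s'}\ge(1-\epsilon)d_{s'}-\Lambda-\omega .
\]
Adding these shows that $F_s-F_w\ge H/10-\Lambda-\omega$ for some $w\in\{s_0,s'\}$. Since $\omega\le H/100$, inequality \eqref{eq:flat} yields $0.07H\le36\,\omega H/h(J)$. This proves \eqref{eq:shallow}.

Let $S$ be the set of late times $t$ such that $h_t>0$, $r_t\le\omega$, and $d_w>\Lambda$ for some $w\ge t$ in $W$. The times that are not late carry at most $H/4+b$. Those with $r_t>\omega$ carry at most $\omega$, by (P1). The late times with no such $w$ carry at most $600\,\omega$, by \eqref{eq:shallow}. Hence
\begin{equation}\label{eq:S}
h(S)\ge H/2 .
\end{equation}

\medskip\noindent\emph{Step 3: little time is spent at small depth.}
For $t\in S$ and $0<\lambda\le\Lambda$, let $w$ be the first time $w\ge t$ with $d_w>\lambda$. Define
\[
I(t,\lambda)=[t,w),\qquad\err(t,\lambda)=r_t+b\sqrt{|I(t,\lambda)|}+h(I(t,\lambda)).
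\]
The error is nondecreasing in $\lambda$. It lies in $[b,602\,\omega]$, by \eqref{eq:shallow}.

Write $I=I(t,\lambda)$. For $s\in I$ we have $\max_{[s,w]}d=d_w>\lambda$ and $h((s,w])\le h(I)+r_t$. So (P2) gives
\begin{equation}\label{eq:drop}
F_s-F_w\ge(1-\epsilon)\lambda-d_s-2\,\err(t,\lambda)\qquad(s\in I).
\end{equation}
On the other hand, (P3) with $t'=w$ gives $\sum_I\alpha_s(F_s-F_w)\le\sum_Id_s+2|I|\,\err(t,\lambda)$. Since $\alpha_s\in[1,2]$ and $d_s\le\lambda$ on $I$, we obtain
\begin{equation}\label{eq:half}
2\sum_{s\in I}(\lambda-d_s)\le|I|\big(\lambda+2\epsilon\lambda+6\,\err(t,\lambda)\big).
\end{equation}

Call $t\in S$ \emph{$\lambda_0$-regular} if $\err(t,\lambda)\le\epsilon\lambda$ for all $\lambda\in[\lambda_0,\Lambda]$. Fix $\lambda_0\in[b,\Lambda]$. For $\lambda\in[\lambda_0,\Lambda]$ let
\[
U_{\lambda_0}(\lambda)=\bigcup_{t\ \lambda_0\text{-regular}}I(t,\lambda),\qquad
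\Phi(\lambda)=\sum_{s\in U_{\lambda_0}(\lambda)}(\lambda-d_s).
\]
Two intervals $I(t,\lambda)$ that meet have the same right endpoint. So $U_{\lambda_0}(\lambda)$ is a disjoint union of some of the intervals that define it, and \eqref{eq:half} gives
\[
2\Phi(\lambda)\le(1+8\epsilon)\,\lambda\,|U_{\lambda_0}(\lambda)|.
\]
The sets $U_{\lambda_0}(\lambda)$ increase with $\lambda$. Thus, for $\lambda\le\lambda'\le\Lambda$,
\begin{equation}\label{eq:grow}
\Phi(\lambda')\ge\Phi(\lambda)+(\lambda'-\lambda)|U_{\lambda_0}(\lambda)|\ge\Phi(\lambda)\Big(1+(2-16\epsilon)\frac{\lambda'-\lambda}{\lambda}\Big).
\end{equation}
Iterating over ever finer subdivisions gives $\Phi(\Lambda)\ge(\Lambda/\lambda)^{2-16\epsilon}\Phi(\lambda)$. Now $\Lambda/\lambda\le T\le2^{1/\epsilon}$ and $\Phi(\Lambda)\le\Lambda T$, so $\Phi(\lambda)\le2^{16}\lambda^2T/\Lambda$. The first inequality of \eqref{eq:grow}, with $\lambda'=2\lambda$, then gives
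\begin{equation}\label{eq:occ}
|U_{\lambda_0}(\lambda)|\le2^{18}\,\frac{\lambda T}{\Lambda}\qquad(\lambda_0\le\lambda\le\Lambda/2).
\end{equation}

\medskip\noindent\emph{Step 4: charging heat to time.}
The \emph{rank} of $t\in S$ is the smallest $\lambda\in\{\Lambda2^{-j}:j\ge0\}$ for which $t$ is $\lambda$-regular. Since $b\le\err\le602\,\omega\le\epsilon\Lambda/16$, the rank exists and lies in $[b/\epsilon,\Lambda/16]$. There are at most $\ell$ possible ranks.

Let $t$ have rank $\lambda$. We claim that some nonempty interval $J_t\subseteq I(t,8\lambda)$, starting at $t$, satisfies
\begin{equation}\label{eq:charge}
h(J_t)\le\frac{864Rb^2}{\lambda}|J_t| .
\end{equation}
Since $t$ is not $(\lambda/2)$-regular, monotonicity gives $\err(t,\lambda)>\epsilon\lambda/2$. So one of the three terms of the error exceeds $\epsilon\lambda/6$. Write $I=I(t,\lambda)$. This interval contains $t$, because $d_t\le r_t\le\epsilon\lambda$.
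\begin{itemize}
\item If $r_t>\epsilon\lambda/6$, take $J_t=\{t\}$. Then $h_t\le6\ell b^2/\lambda$.
\item If $b\sqrt{|I|}>\epsilon\lambda/6$, take $J_t=I$. Then $h(I)\le\epsilon\lambda\le36\ell b^2|I|/\lambda$.
\item If $h(I)>\epsilon\lambda/6$, take $J_t=I(t,8\lambda)=[t,w)$. By \eqref{eq:drop} at level $8\lambda$, every $s\in I$ has
\[
F_s-F_w\ge(7-24\epsilon)\lambda\ge3\lambda .
\]
As $h(I)\ge b/6$, we can apply \eqref{eq:flat} to $I$. It gives $2\lambda\le216Rb^2|J_t|/(\epsilon\lambda)$. Regularity gives $h(J_t)\le8\epsilon\lambda$, and \eqref{eq:charge} follows.
\end{itemize}

Cover the times of rank $\lambda$ from left to right, each time using $J_t$ for the first time $t$ not yet covered. The chosen intervals are disjoint and lie in $U_\lambda(8\lambda)$. By \eqref{eq:charge} and \eqref{eq:occ}, the times of rank $\lambda$ carry at most
\[
\frac{864Rb^2}{\lambda}\cdot\frac{2^{21}\lambda T}{\Lambda}=C_2\,\omega,\qquad C_2=86400\cdot2^{21}.
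\]
Summing over the ranks and using \eqref{eq:S}, we get $R\omega/2\le C_2\ell\omega$. Hence $R\le2C_2\ell$.
\end{proof}

\begin{proposition}\label{prop:main}
In both the smooth and the Lipschitz setting, on the event $\mathcal G$,
\[
A_k\big(f(x_k)-f(x^*)\big)\le\psi(x^*)+C\chi\sqrt k\,\log^{3/2}(k+1).
\]
\end{proposition}

\begin{proof}
Sum Lemma~\ref{lem:gap} over $s\le k$. Use Lemma~\ref{lem:step} for $s\le2$ and Lemma~\ref{lem:split} for $s\ge3$. This settles the case $k\le2$, and for $k\ge3$ it gives
\[
\Psi_k\le\psi(x^*)+C\chi\sqrt k+Q_k,\qquad Q_k\le\bar Q_k=h([3,k]).
\]
Let $\ell=\max\{6,\log_2k\}$ and $\epsilon=1/\ell$. Partition $[3,k]$ into consecutive windows $W_j=[s_j,s_j+\lfloor\epsilon s_j/20\rfloor]$, truncating the last one. Lemmas~\ref{lem:window} and~\ref{lem:key} give $h(W_j)\le C\chi\ell\sqrt{|W_j|}$.

At most $\min\{k,20\ell\}\le\sqrt{20k\ell}$ windows have $s_j<20\ell$, and each of these is a single point. The other windows satisfy $|W_j|\le\epsilon s_j/10$. Since $s_{j+1}\ge(1+\epsilon/20)s_j$, summing a geometric series gives $\sum_j\sqrt{|W_j|}\le C\sqrt{k\ell}$. Hence $h([3,k])\le C\chi\ell^{3/2}\sqrt k$.
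\end{proof}

\subsection{Smooth Minimization with Noisy AXGD}

We now return to a general diameter $D$.

\begin{theorem}\label{thm:smooth}
Let the norm, the $\varrho$-strongly convex set $X$ and the prox function $\psi$ be as in Section~\ref{sec:prelim}. Let $f$ be convex and $L$-smooth on $X$, and let the oracle have noise level $\varsigma$. Run \eqref{eq:axgd} with $a_s=c(s+1)$, where $c\le\sigma/(4L)$. Then, for every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(x_k)-f(x^*)\le\frac{\psi(x^*)}{A_k}+C\,\frac{\varsigma D\sqrt{\log(2k/\delta)}\,\log^{3/2}(k+1)}{\sqrt k},
\]
where $C$ depends only on $\varrho/D$, $B$ and $\kappa$.

In particular, let $X$ be a Euclidean ball, $\psi=\frac\sigma2\|x-x_0\|_2^2$ and $c=\sigma/(4L)$. Then $C$ is absolute, and the first term is at most $4L\|x^*-x_0\|_2^2/(k+1)^2$.
\end{theorem}

\begin{proof}
Divide the bound of Proposition~\ref{prop:main} by $A_k$. Then use \eqref{eq:chi} with $M=0$, together with $a_k/A_k\le2/(k+1)$. Undoing the normalization $D=1$ replaces $\varsigma$ by $\varsigma D$. The last claim follows from $A_k\ge c(k+1)^2/2$.
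\end{proof}

The steps do not depend on $k$ or $\delta$. Replacing $\delta$ by $\delta/(2k^2)$ therefore gives a bound for all $k$ at once, and shows that $f(x_k)\to f(x^*)$ almost surely.

\subsection{Non-Smooth Minimization with the Same Steps}

\begin{theorem}\label{thm:lip}
Let the norm, $X$, $\psi$ and the oracle be as in Theorem~\ref{thm:smooth}. Let $f$ be convex with $\|\nabla f\|_*\le M$ on $X$. Run \eqref{eq:axgd} with $a_s=c(s+1)$ for any $c>0$. Then, for every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(x_k)-f(x^*)\le\frac{\psi(x^*)}{A_k}+C\,\frac{D\big(M+\varsigma\sqrt{\log(2k/\delta)}\big)\log^{3/2}(k+1)}{\sqrt k},
\]
where $C$ depends only on $\varrho/D$, $B$ and $\kappa$.
\end{theorem}

\begin{proof}
Argue as for Theorem~\ref{thm:smooth}, using Proposition~\ref{prop:main} in the Lipschitz setting.
\end{proof}

On Euclidean balls of large dimension, no first-order method improves on the terms $LD^2/k^2$, $MD/\sqrt k$ and $\varsigma D/\sqrt k$ in the respective settings~\cite{NY83,Lan12}. So Theorem~\ref{thm:smooth} with $c=\sigma/(4L)$ is optimal there up to logarithms, as is Theorem~\ref{thm:lip} with any $c\ge\sigma D/M$.

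\section{Examples}\label{sec:examples}

Two one-dimensional examples show that the result depends both on the algorithm and on the constraint. In both, $f(x)=\frac L2x^2$ and $\psi(x)=\frac\sigma2x^2$. The oracle errors are independent and uniform on $\{-\varsigma,\varsigma\}$, where $0<\varsigma\le L$.

\paragraph*{Gradient Steps on an Interval}
Let $X=[-1,1]$, which is a Euclidean ball. From any point, a projected gradient step of length $1/L$ with oracle error $\xi$ lands at $-\xi/L$. Gradient descent outputs the result of such a step, and so does \agd{} in the form given in~\cite{DO18}. Both therefore have error exactly $\varsigma^2/(2L)$ at every iteration. By Theorem~\ref{thm:smooth}, \axgd{} converges on the same instance.

\paragraph*{AXGD on the Line}
Let $X=\mathbb R$ and $c=\sigma/(4L)$. Then $x_k$ equals a quantity determined before step $k$, minus $a_k\tau_k\hat\xi_k/\sigma$. Since $a_k\tau_k\ge16c/9$, with probability at least $\frac12$ we have $|x_k|\ge4\varsigma/(9L)$, and hence $f(x_k)\ge\varsigma^2/(11L)$. This holds for every $k$. Adding the constraint $|x|\le1$ restores convergence, although the constraint is inactive at the minimizer.

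\section{Conclusion}

On strongly convex sets and under unbiased sub-Gaussian noise, one fixed schedule of steps lets \axgd{} keep its accelerated term while its noise term decays at a nearly optimal rate. The same schedule handles non-smooth Lipschitz objectives. The growth of the dual iterate supplies the damping that is usually imposed through the steps.

The argument has limits. It needs curvature, so it does not cover polytopes, including the simplex used in the experiments of~\cite{DO18}. It needs light-tailed noise. For a sum of a smooth and a non-smooth function it gives only Theorem~\ref{thm:lip}, because the cancellation at fast crossings relies on the perturbation being unbiased. Finally, our constants are very large, and we do not know how many of the logarithms are necessary.

\appendix

\section{Properties of the Bregman Divergence}\label{app:breg}

Recall that $D=1$.

\begin{proposition}\label{prop:breg}
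Let $\mu(z)=\sigma+\max\{\|z\|_*-B\sigma,0\}/\varrho$, so that $\mu(z)\ge\sigma$ and $\mu(z)\ge(\sigma+\|z\|_*)/C$. Let $v,v',v''$ be the images of $z,z',z''$ under $\nabla\psi^*$. Then:
\begin{itemize}
\item[(i)] $\Db(z,z')\ge\frac12\mu(z)\|v-v'\|^2$.
\item[(ii)] $\Db(z,z')+\Db(z',z)=\innp{z-z',v-v'}$.
\item[(iii)] $\|v-v'\|\le2\|z-z'\|_*/\mu(z)$ and $\Db(z',z)\le2\|z-z'\|_*^2/\mu(z)$.
\item[(iv)] $\Db(\cdot,z')$ is $1$-Lipschitz, and $\Db(z,z')-\Db(z,z'')=\innp{z-z',v''-v'}-\Db(z',z'')$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\zeta=z-\nabla\psi(v)$, so that $\|\zeta\|_*\ge\|z\|_*-B\sigma$. By first-order optimality, $v$ maximizes $\innp{\zeta,\cdot}$ over $X$. Strong convexity of $\psi$ gives
\[
\Db(z,z')=\innp{z,v-v'}-\psi(v)+\psi(v')\ge\innp{\zeta,v-v'}+\tfrac\sigma2\|v-v'\|^2 .
\]
Part (i) now follows from Definition~\ref{def:set}. The identities in (ii) and (iv) follow by expanding the definition of $\Db$. Part (iii) follows from (i) and (ii). Finally, the gradient of $\Db(\cdot,z')$ at $z$ is $v-v'$, which has norm at most $1$.
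\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:fast}

\begin{proposition}\label{prop:fast}
Let $C_1$ be large enough in terms of $\varrho$ and $B$. On $\mathcal G$, if $s<k$ is a fast crossing, then $s+1$ is not, and
\[
e_s+e_{s+1}\le m_s+\tau_{s+1}\chi+C\chi^2/\bar r_{s+1}.
\]
\end{proposition}

\begin{proof}
In the Lipschitz setting $\|z_{s-1}-y_s\|_*\le\chi$, so there are no fast crossings. Consider the smooth setting. In this proof, the constants $C$ do not depend on $C_1\ge12$.

Put $Z=\|z_{s-1}\|_*$ and $\theta=a_{s+1}/a_s\in[1,2]$, so that $y_s^+=(1+\theta)y_s-\theta z_{s-1}$. We have $\|z_s-y_s\|_*\le\sigma/2+\chi/4$ and
\[
a_{s+1}\|\nabla f(\hat x_{s+1})-\nabla f(\hat x_s)\|_*\le a_{s+1}L(\tau_s+\tau_{s+1})\le\tfrac32\sigma .
\]
Therefore
\begin{equation}\label{eq:reverse}
\|\hat z_{s+1}-y_s^+\|_*\le2\gamma,\qquad\|\hat z_{s+1}+\theta z_{s-1}\|_*\le3Z/C_1,\qquad\|z_s\|_*\le Z/C_1 .
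\end{equation}
It follows that $\|\hat z_{s+1}\|_*$ and $\|y_{s+1}\|_*$ are at least $Z/2$, and that $\bar r_{s+1}\le CZ$. In particular, $s+1$ is not a fast crossing, and both $\mu(z_{s-1})$ and $\mu(\hat z_{s+1})$ are at least $Z/C$.

By Lemma~\ref{lem:gap} and $\tau_s\le\frac12$,
\begin{align*}
e_s+e_{s+1}\le{}&\big[\Db(z_s,\hat z_s)-\Db(z_s,\hat z_{s+1})\big]+\tau_{s+1}\Db(z_s,\hat z_{s+1})\\
&+\Db(z_{s+1},\hat z_{s+1})-\tfrac12\Delta_s .
\end{align*}
We bound these terms using Proposition~\ref{prop:breg}. Write $q=q_s$ and $q'=\|\hat v_{s+1}-\hat v_s\|$.

By part (iv), the bracket equals $\innp{z_s-\hat z_s,\hat v_{s+1}-\hat v_s}-\Db(\hat z_s,\hat z_{s+1})$. The vector $z_s-\hat z_s$ is within $\sigma q/2$ of $a_s(\hat\xi_s-\xi_s)$. By part (iii) and \eqref{eq:reverse}, the vector $\hat v_{s+1}-\hat v_s$ is within $q+C\gamma/Z$ of $\nabla\psi^*(y_s^+)-v_{s-1}$. Hence
\[
\innp{z_s-\hat z_s,\hat v_{s+1}-\hat v_s}\le m_s+\big(\tfrac\sigma2+\chi\big)q+C\gamma^2/Z .
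\]
Next, by parts (iv) and (iii) and by \eqref{eq:zz},
\begin{gather*}
\tau_{s+1}\Db(z_s,\hat z_{s+1})\le\tfrac12\Db(\hat z_s,\hat z_{s+1})+\tfrac\sigma2q+\tau_{s+1}\chi,\\
\Db(z_{s+1},\hat z_{s+1})\le C\gamma^2/Z .
\end{gather*}
Combining these bounds and using part (i),
\begin{align}
e_s+e_{s+1}-m_s-\tau_{s+1}\chi
&\le\gamma q-\tfrac14\mu(z_{s-1})q^2-\tfrac\sigma4q'^2+C\gamma^2/Z\notag\\
&\le C\gamma^2/Z-\tfrac\sigma8(q^2+q'^2)\notag\\
&\le\frac{C\chi^2}{Z}+\frac{C\sigma}{C_1}-\frac\sigma{16}\|\hat v_{s+1}-v_{s-1}\|^2 .\label{eq:fastsum}
\end{align}

It remains to show that $v_{s-1}$ and $\hat v_{s+1}$ are far apart. Let $u$ maximize $\innp{z_{s-1},\cdot}$ over $X$, and choose $u'\in X$ with $\|u-u'\|\ge\frac12$. Definition~\ref{def:set} gives $\innp{z_{s-1},u-u'}\ge Z/(8\varrho)$. Since $0\le\psi\le B\sigma\le Z/C_1$, the optimality of $v_{s-1}$ and $\hat v_{s+1}$ gives
\[
\innp{z_{s-1},v_{s-1}-u}\ge-Z/C_1,\qquad\innp{\hat z_{s+1},\hat v_{s+1}-u'}\ge-Z/C_1 .
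\]
By \eqref{eq:reverse}, the second inequality implies $\innp{z_{s-1},u'-\hat v_{s+1}}\ge-4Z/C_1$. Adding the three bounds that involve $z_{s-1}$ and dividing by $Z$, we get
\[
\|v_{s-1}-\hat v_{s+1}\|\ge\frac1{8\varrho}-\frac5{C_1}.
\]
For large $C_1$, the last two terms of \eqref{eq:fastsum} therefore have a nonpositive sum. Since $\bar r_{s+1}\le CZ$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For each fast crossing $s\le k$, put
\[
\nu_s=\max\{e_s,-\chi\}\qquad\text{and, if $s<k$,}\qquad\nu_{s+1}=-\nu_s+m_s+\tau_{s+1}\chi .
\]
These pairs of indices are disjoint, by Proposition~\ref{prop:fast}. Put $\nu_s=0$ at all other indices, and let $\tilde e_s=e_s-\nu_s$.

Outside the pairs, Lemma~\ref{lem:step} bounds $\tilde e_s=e_s$. At a fast crossing $s$ we have $\tilde e_s\le0$. For the step after it, there are two cases.
\begin{itemize}
\item If $\nu_s=e_s$, then Proposition~\ref{prop:fast} bounds $\tilde e_{s+1}$.
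\item If $\nu_s=-\chi$, then $\nu_{s+1}\ge0$, because $|m_s|\le\chi$. So $\tilde e_{s+1}\le e_{s+1}$, and Lemma~\ref{lem:step} applies.
\end{itemize}

Finally, $|\nu_s|\le\chi$ at a fast crossing, by Lemma~\ref{lem:step}, and so $|\nu_s|\le3\chi$ at every index. An interval $J$ cuts at most two pairs. Hence
\[
\Big|\sum_{s\in J}\nu_s\Big|\le C\chi+\Big|\sum_{s\in J}m_s\Big|+\chi\sum_{s\in J}\tau_s\le C\chi\sqrt{|J|},
\]
by the definition of $\mathcal G$ and the bound $\tau_s\le2/(s+1)$.
\end{proof}

\end{document}
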